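\documentclass[10pt,twoside]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\bf A simple proof of the null limit of the epidemic change-point test
in general causal time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Diop and Kengne test for an epidemic change in an affine causal time series by comparing
quasi-maximum likelihood estimators on three segments. We give a simple proof that, under the null
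hypothesis, their statistic converges to the largest squared increment of a Brownian bridge.
The estimator is linearized once, on all segments simultaneously. Segments shorter than
$\varepsilon\sqrt n$ are negligible because the parameter set is compact, and on the other segments
it is enough to complete a square. No earlier asymptotic result on the estimator is used.

\section{Introduction}

Let $\Theta\subset\R^d$ be compact, and let $(\xi_t)_{t\in\Z}$ be independent and identically
distributed with mean $0$ and variance $1$. This paper concerns the following models, indexed by
$\theta\in\Theta$ and $\mathcal T\subset\Z$.

\medskip\noindent
\textbf{Class} $\mathcal{AC}_{\mathcal T}(M_\theta,f_\theta)$: the processes such that
\begin{equation}\label{model}
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots),\qquad t\in\mathcal T,
\end{equation}
for given measurable real functions $M_\theta$ and $f_\theta$.

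\medskip\noindent
Examples are the AR($\infty$), ARCH($\infty$) and TARCH($\infty$) processes. Bardet and Wintenberger
(2009) studied the Gaussian quasi-maximum likelihood estimator (QMLE) in this class. Change-point
problems were treated by Bardet {\it et al.} (2012), Kengne (2012) and Bardet and Kengne (2014).
Given $X_1,\ldots,X_n$, the epidemic problem is to decide between
\begin{enumerate}
\item[H$_0$:] the data come from the stationary process of
$\mathcal{AC}_{\Z}(M_{\theta_0},f_{\theta_0})$ for some $\theta_0\in\Theta$;
\item[H$_1$:] the parameter has one value on an unknown interior segment $\{t_1^*+1,\ldots,t_2^*\}$
and another value on the rest of the sample.
\end{enumerate}

For changes in the mean, this problem has been studied by Levin and Kline (1985), Yao (1993),
Ra\v{c}kauskas and Suquet (2004) and Aston and Kirch (2012), among others. Diop and Kengne (2021a)
constructed a test for the class (\ref{model}), following their work on count series (2021b). Their
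main result, Theorem 3.1, is the limit of the test statistic under H$_0$. Its proof starts from the
consistency and asymptotic normality of the QMLE, expands the likelihood equations on three segments
by the mean value theorem, and recombines the expansions. The remainders are estimated along one
sequence of segments at a time, whereas the statistic is a maximum over a number of segments of order
$n^2$. This last passage needs an argument. For instance, the bound
$\sqrt{|T|}\,\|\wh\theta(T)-\theta_0\|=O_P(1)$ used there is not uniform in the segment $T$, even for
the mean of a Gaussian sample, since the number of disjoint admissible segments tends to infinity.

Uniform expansions of estimators are known for smaller families of segments. See Andrews (1993) for
initial and final segments of length proportional to $n$, and Ling (2007) for shorter initial and
final segments. Closest to our approach, Kirch and Reckruehm (2022) use a uniform law of large numbers
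and a uniform Bahadur representation on moving windows of a common length, under a strong invariance
principle with a polynomial rate.

We derive the theorem of Diop and Kengne from one statement: uniformly over \emph{all} segments,
$|T|(\wh\theta(T)-\theta_0)$ is a linear function of the sum of the scores on $T$, up to
$o_P(\sqrt n)$. With this normalization, the estimator need not be accurate on segments shorter than
$\varepsilon\sqrt n$; it only has to lie in $\Theta$. On the longer segments, we write the contrast
exactly as a linear term plus a quadratic term, and apply one law of large numbers to their
coefficients. Comparing the estimator with two other points of $\Theta$ then gives the statement.
Thus the preliminary asymptotic theory of the QMLE, the likelihood equations and the separate
expansions all disappear, and the uniformity comes with the argument. The only limit theorems for
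dependent variables that we quote are the ergodic theorem and Hannan's invariance principle.

The individual devices are classical. The comparison with the minimizer of a quadratic is used by
Pollard (1985) and van der Vaart (1998, Theorem 5.23). The coupling is that of Wu (2005), with a
recursion as in Doukhan and Wintenberger (2008). The law of large numbers combines lower
approximations in the manner of Wald (1949) with the Pasch--Hausdorff Lipschitz envelope. We also use
the gradient inequality for non-negative functions of Glaeser (1963).

Section 2 recalls the assumptions and the estimator. Section 3 defines the statistic and states the
results, which are proved in Section 4. The consistency of the test under H$_1$ is a separate result
of Diop and Kengne (2021a), and we do not revisit it.

\section{Assumptions and QMLE}

We use the following notation:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or a matrix, and a prime denotes transposition;
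\item $\|g\|_{\mathcal K}=\sup_{\theta\in\mathcal K}\|g(\theta)\|$ and $\|Y\|_r=(\E\|Y\|^r)^{1/r}$;
\item $\partial$ and $\partial^2$ are the gradient and the Hessian with respect to $\theta$;
\item a segment is a set $T_{k,\ell}=\{k,\ldots,\ell\}$ with $1\le k\le\ell$, and $|T|$ is the
cardinality of $T$.
\end{itemize}
The conditional variance is $h_\theta=M_\theta^2$, and $M_\theta$ is understood to be its positive
square root. As in Bardet and Wintenberger (2009), $f_\theta(x)$ and $M_\theta(x)$ are twice
continuously differentiable in $\theta$. Let $\Psi$ be one of $f,M,h$, and let
$\mathcal K\subset\Theta$ be compact.

\medskip\noindent
\textbf{Assumption A$_i(\Psi_\theta,\mathcal K)$} ($i=0,1,2$):
$\|\partial^i\Psi_\theta(0)\|_{\mathcal K}<\infty$ and, for a summable non-negative sequence
$(\alpha^{(i)}_k(\Psi_\theta,\mathcal K))_{k\ge1}$ and all $x,y$,
\[
\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|_{\mathcal K}
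\le\sum_{k\ge1}\alpha_k^{(i)}(\Psi_\theta,\mathcal K)\,|x_k-y_k|.
\]
When $\Psi=h$, the factor $|x_k-y_k|$ is replaced by $|x_k^2-y_k^2|$.

\medskip
The set $\Theta(4)$ consists of the $\theta$ that satisfy one of the following two conditions,
together with the assumptions A$_0$ which define its coefficients:
\begin{align}
&\sum_{k\ge1}\big\{\alpha_k^{(0)}(f_\theta,\{\theta\})
 +\|\xi_0\|_4\,\alpha_k^{(0)}(M_\theta,\{\theta\})\big\}<1;\label{contrM}\\
&f_\theta=0\quad\text{and}\quad
 \sum_{k\ge1}\|\xi_0\|_4^2\,\alpha_k^{(0)}(h_\theta,\{\theta\})<1.\label{contrh}
\end{align}
For $\theta_0\in\Theta(4)$, equation (\ref{model}) has a stationary solution
$X_t=\Phi(\xi_t,\xi_{t-1},\ldots)$, with $\Phi$ measurable and $\|X_0\|_4<\infty$ (Doukhan and
Wintenberger (2008), Theorem 3.1 and Remark 3.1, applied to $X_t^2$ in the case (\ref{contrh})).
This is the process meant in H$_0$.

Denote the full past and the observed past by
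\[
\bX_t=(X_{t-1},X_{t-2},\ldots),\qquad \wh\bX_t=(X_{t-1},\ldots,X_1,0,0,\ldots).
\]
Put
\[
q_t(\theta)=\frac{(X_t-f_\theta(\bX_t))^2}{h_\theta(\bX_t)}+\log h_\theta(\bX_t),
\]
and define $\wh q_t(\theta)$ in the same way from $\wh\bX_t$. The QMLE $\wh\theta(T)$ on a segment $T$
is any measurable minimizer of $\sum_{t\in T}\wh q_t(\theta)$ over $\Theta$.

\medskip\noindent
\textbf{Assumption D$(\Theta)$}: $h_\theta(x)\ge\underline h>0$ for all $\theta\in\Theta$ and all $x$.

\smallskip\noindent
\textbf{Assumption Id$(\Theta)$}: the only $\theta\in\Theta$ with
$f_\theta(\bX_0)=f_{\theta_0}(\bX_0)$ and $h_\theta(\bX_0)=h_{\theta_0}(\bX_0)$ a.s.\ is $\theta_0$.

\smallskip\noindent
\textbf{Assumption Var$(\Theta)$}: the coordinates of $\partial f_{\theta_0}(\bX_0)$, or those of
$\partial h_{\theta_0}(\bX_0)$, are linearly independent random variables.

\section{Test statistic and asymptotic results}

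Let $F=\E[\partial^2q_0(\theta_0)]$ and $G=\E[\partial q_0(\theta_0)\,\partial q_0(\theta_0)']$.
Their empirical versions on a segment $T$ are
\[
\wh F(T)=\frac1{|T|}\sum_{t\in T}\partial^2\wh q_t(\wh\theta(T)),\qquad
\wh G(T)=\frac1{|T|}\sum_{t\in T}\partial\wh q_t(\wh\theta(T))\,\partial\wh q_t(\wh\theta(T))'.
\]
Take integers $u_n,v_n$ which tend to infinity and are $o(n)$. Let $\wh\Sigma(u_n)$ be the average of
$\wh F(T)\wh G(T)^{-1}\wh F(T)$ over the three segments $T_{1,u_n}$, $T_{u_n+1,n-u_n}$ and
$T_{n-u_n+1,n}$, the inverse of a singular matrix being read as $0$. Define
\begin{gather*}
\mathcal T_n=\{(k_1,k_2)\in\N^2:\ k_1\ge v_n,\ k_2-k_1\ge v_n,\ n-k_2\ge v_n\},\\
C_{n,k_1,k_2}=\frac{k_2-k_1}{n^{3/2}}\Big[(n-k_2+k_1)\,\wh\theta(T_{k_1+1,k_2})
 -k_1\wh\theta(T_{1,k_1})-(n-k_2)\,\wh\theta(T_{k_2+1,n})\Big].
\end{gather*}
The test statistic is
\[
\wh Q_n=\max_{(k_1,k_2)\in\mathcal T_n}C_{n,k_1,k_2}'\,\wh\Sigma(u_n)\,C_{n,k_1,k_2}.
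\]

\begin{thm}[Diop and Kengne (2021a), Theorem 3.1]\label{main}
Suppose that H$_0$ holds, with $\theta_0\in\Theta(4)$ an interior point of $\Theta$ and $G$
invertible. Assume {\bf D}$(\Theta)$, {\bf Id}$(\Theta)$ and {\bf Var}$(\Theta)$. For $\Psi=M$ or
$\Psi=h$, assume {\bf A}$_i(f_\theta,\Theta)$ and {\bf A}$_i(\Psi_\theta,\Theta)$ with
\[
\alpha_k^{(i)}(f_\theta,\Theta)+\alpha_k^{(i)}(\Psi_\theta,\Theta)=O(k^{-\gamma}),\qquad i=0,1,2,
\]
for some $\gamma>3/2$. Then, with $W_d$ a $d$-dimensional Brownian bridge,
\[
\wh Q_n\ \xrightarrow[n\to\infty]{\mathcal D}\ \sup_{0\le\tau_1<\tau_2\le1}\|W_d(\tau_1)-W_d(\tau_2)\|^2 .
\]
\end{thm}

The invertibility of $G$ is tacit in Diop and Kengne (2021a), whose proof uses $G^{-1/2}$. It follows
from the other hypotheses unless $\xi_0$ takes only two values. Indeed, by (\ref{score}) below,
$v'Gv=0$ means that
$(1-\xi_0^2)\,v'\partial M_{\theta_0}(\bX_0)=\xi_0\,v'\partial f_{\theta_0}(\bX_0)$ a.s.
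A polynomial of degree at most two with three roots is zero, so both coefficients vanish, and
Var$(\Theta)$ gives $v=0$. In the two-valued case the condition cannot be dropped: if $\xi_0=\pm1$,
$f_\theta=0$ and $M_\theta=\theta\in[1,3]$, then every $\wh\theta(T)$ equals $\theta_0$ and
$\wh Q_n=0$.

The theorem rests on the following linearization.

\begin{prop}\label{lin}
Assume the hypotheses of Theorem \ref{main}. Let $I=I_n$ be deterministic segments with
$m=|I|\to\infty$, and put $S(T)=\sum_{t\in T}\partial q_t(\theta_0)$. Then
\[
\max_{T\subset I}\big\|\,|T|\,(\wh\theta(T)-\theta_0)+F^{-1}S(T)\big\|=o_P(\sqrt m),
\]
where the maximum is over all segments contained in $I$.
\end{prop}

\section{Proofs of the main results}

Throughout, the hypotheses of Theorem \ref{main} hold, and $I$ and $m$ are as in Proposition
\ref{lin}. The letters $C,c$ denote positive constants, $\delta=\theta-\theta_0$, and
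$\mathcal F_t=\sigma(\xi_j,\,j\le t)$.

We use the following invariance principle (Hannan (1979); see also Dedecker {\it et al.} (2007)).
{\it Let $Y_t=\varphi(\xi_t,\xi_{t-1},\ldots)$ be centered and square integrable, with
\begin{equation}\label{hannan}
\sum_{t\ge0}\|\E(Y_t|\mathcal F_0)-\E(Y_t|\mathcal F_{-1})\|_2<\infty.
\end{equation}
Then $\tau\mapsto m^{-1/2}\sum_{t=1}^{[m\tau]}Y_t$ converges weakly in $D([0,1])$ to a possibly
degenerate Brownian motion with covariance $\sum_{t\in\Z}\E[Y_0Y_t']$.}
The vector case follows from the real case by the Cram\'er--Wold device. By stationarity and the
continuity of the limit, for every $K>0$,
\begin{equation}\label{osc}
\max_{T\subset I}\Big\|\sum_{t\in T}Y_t\Big\|=O_P(\sqrt m),\qquad
\max_{T\subset I,\ |T|\le K\sqrt m}\Big\|\sum_{t\in T}Y_t\Big\|=o_P(\sqrt m).
\end{equation}

\subsection{The contrast as a quadratic}

Set
\[
\rho(x,y)=\sum_{k\ge1}k^{-\gamma}\big(|x_k-y_k|+|x_k^2-y_k^2|\big),\qquad V(x)=1+\rho(x,0),
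\]
and consider only sequences with $V(x)<\infty$. By the assumptions A$_i$, the functions
$\partial^if_\theta$ and $\partial^i\Psi_\theta$ are $\rho$-Lipschitz uniformly in $\theta$, and hence
jointly continuous in $(\theta,x)$. With the Cauchy--Schwarz inequality, the same assumptions give
$\|\partial^if_\theta\|^2+\|\partial^ih_\theta\|\le CV$ on $\Theta$ for $i\le2$, whether $\Psi=M$ or
$\Psi=h$.

Fix a closed ball $B$, centered at $\theta_0$, in the interior of $\Theta$. For $\theta\in B$, a unit
vector $v$ and $|u|$ below a fixed constant,
\[
0\le h_{\theta+uv}\le h_\theta+u\,v'\partial h_\theta+CVu^2.
\]
Taking $u=\pm c\sqrt{h_\theta/V}$ gives Glaeser's inequality
$\|\partial h_\theta\|\le C\sqrt{h_\theta V}$. Since $\partial M=\partial h/(2M)$ and
$\partial^2M=(\frac12\partial^2h-\partial M\,\partial M')/M$, we obtain
\begin{equation}\label{env}
f_\theta^2+M_\theta^2\le CV\ \text{ on }\Theta,\qquad
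\|\partial f_\theta\|^2+\|\partial M_\theta\|^2+\|\partial^2f_\theta\|+\|\partial^2M_\theta\|\le CV
\ \text{ on }B.
\end{equation}

We regard the contrast as a function of a state $z=(e,x)$, made of an innovation $e$ and a past $x$:
\[
q(\theta,z)=r_\theta^2+2\log M_\theta(x),\qquad
r_\theta=\frac{f_{\theta_0}(x)+M_{\theta_0}(x)\,e-f_\theta(x)}{M_\theta(x)}.
\]
Then $q_t(\theta)=q(\theta,Z_t)$ and $\wh q_t(\theta)=q(\theta,\wh Z_t)$, where
\[
Z_t=(\xi_t,\bX_t),\qquad \wh Z_t=(\wh\xi_t,\wh\bX_t),\qquad
\wh\xi_t=\big(X_t-f_{\theta_0}(\wh\bX_t)\big)/M_{\theta_0}(\wh\bX_t).
\]
From $\partial r_\theta=-(\partial f_\theta+r_\theta\partial M_\theta)/M_\theta$ and (\ref{env}),
we have on $B$
\begin{equation}\label{score}
\partial q=\frac2{M_\theta}\big\{(1-r_\theta^2)\,\partial M_\theta-r_\theta\,\partial f_\theta\big\},
\qquad \|\partial q\|+\|\partial^2q\|\le C(1+r_\theta^2)V.
\end{equation}
Write $s(z)=\partial q(\theta_0,z)$, and note that $r_{\theta_0}=e$. Finally, define a weight and a
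separable metric on the states by
\[
w(z)=(1+e^2)V(x),\qquad \Delta(z,\wt z)=|e-\wt e|+\rho(x,\wt x)+|w(z)-w(\wt z)|.
\]
The two factors of $w(Z_0)$ are independent and square integrable, so $\|w(Z_0)\|_2<\infty$.

\begin{lem}\label{quad}
There is a matrix function $H$, continuous in $(\theta,z)$, such that for all $\theta\in\Theta$ and
all $z$,
\[
q(\theta,z)-q(\theta_0,z)=\delta's(z)+\tfrac12\delta'H(\theta,z)\delta,\qquad
\|s(z)\|+\|H(\theta,z)\|\le Cw(z).
\]
The mean $F(\theta)=\E H(\theta,Z_0)$ is continuous, $F(\theta_0)=F$ is positive definite, and
$\delta'F(\theta)\delta\ge c\|\delta\|^2$ for all $\theta\in\Theta$.
\end{lem}

\begin{pf}
The bound on $s$ is contained in (\ref{score}). Let $a=f_\theta-f_{\theta_0}$ and
$b=M_\theta-M_{\theta_0}$. Then
\begin{equation}\label{ab}
r_\theta=e-\frac{a+eb}{M_\theta},\qquad
a^2+b^2+|a-\delta'\partial f_{\theta_0}|+|b-\delta'\partial M_{\theta_0}|\le CV\|\delta\|^2 .
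\end{equation}
The inequality follows from (\ref{env}), by Taylor's formula on $B$, and because $\|\delta\|$ is
bounded below outside $B$. By D$(\Theta)$, we have $1/M_\theta=1/M_{\theta_0}+O(|b|)$ and
$\log(M_\theta/M_{\theta_0})=b/M_{\theta_0}+O(b^2)$. Hence, uniformly in $(\theta,z)$,
\[
q(\theta,z)-q(\theta_0,z)=\frac{2\{(1-e^2)b-ea\}}{M_{\theta_0}}+O\big((1+e^2)(a^2+b^2)\big)
=\delta's(z)+O\big(w(z)\|\delta\|^2\big).
\]
Letting $\delta\to0$ shows that $\|\partial^2q(\theta_0,z)\|\le Cw(z)$. Define $R(\theta_0,z)=0$ and,
for $\theta\neq\theta_0$,
\[
R(\theta,z)=\|\delta\|^{-2}\big\{q(\theta,z)-q(\theta_0,z)-\delta's(z)
 -\tfrac12\delta'\partial^2q(\theta_0,z)\delta\big\}.
\]
Then $|R|\le Cw$. Moreover $R$ is continuous; at $\theta_0$ this follows from Taylor's formula and the
joint continuity of $\partial^2q$. So $H=\partial^2q(\theta_0,z)+2R\,\mathrm{I}_d$ has the required
properties, $F(\theta_0)=F$, and $F(\cdot)$ is continuous by dominated convergence.

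Integrating out the innovation gives
\[
\E\big[q(\theta,(\xi_0,x))-q(\theta_0,(\xi_0,x))\big]
=\frac{a^2}{h_\theta}+\Big(\frac{h_{\theta_0}}{h_\theta}-1-\log\frac{h_{\theta_0}}{h_\theta}\Big).
\]
This is positive unless $a=b=0$, so Id$(\Theta)$ yields $\delta'F(\theta)\delta>0$ for
$\theta\ne\theta_0$. As $q$ is a polynomial in $e$, we may also differentiate the identity twice at
$\theta_0$. This gives
\[
F=\E\Big[\Big(\frac{2\,\partial f_{\theta_0}\partial f_{\theta_0}'}{h_{\theta_0}}
 +\frac{\partial h_{\theta_0}\partial h_{\theta_0}'}{h_{\theta_0}^2}\Big)(\bX_0)\Big],
\]
which is positive definite by Var$(\Theta)$. Thus $\delta'F(\theta)\delta/\|\delta\|^2$ is bounded
away from zero, near $\theta_0$ by continuity and elsewhere by compactness.
\end{pf}

\subsection{Averages over long segments}

We first check that the state forgets its remote past. A star will indicate that $\xi_0$ has been
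replaced by an independent copy.

\begin{lem}\label{forget}
{\rm(i)} $\sum_{t\ge0}\|\Delta(Z_t,Z_t^*)\|_2<\infty$.

\noindent{\rm(ii)} $\sum_{t\in I}\{\Delta(Z_t,\wh Z_t)+\|s(Z_t)-s(\wh Z_t)\|\}=o_P(\sqrt m)$, and
$\sup_{t\ge1}w(\wh Z_t)/w(Z_t)<\infty$ a.s.
\end{lem}

\begin{pf}
(i) Let $\kappa_t=\|X_t-X_t^*\|_4$ under (\ref{contrM}), and $\kappa_t=\|X_t^2-X_t^{*2}\|_2$ under
(\ref{contrh}). Let $\alpha_k$ be the $k$-th term of the corresponding series at $\theta_0$. We have
$\kappa_t=0$ for $t<0$, and (\ref{model}) gives $\kappa_t\le\sum_k\alpha_k\kappa_{t-k}$ for $t\ge1$.
Summing over $t\le N$ and letting $N\to\infty$, we get
$\sum_t\kappa_t\le\kappa_0/(1-\sum_k\alpha_k)$. In both cases,
\[
\|X_t-X_t^*\|_2+\|X_t^2-X_t^{*2}\|_2\le C\kappa_t\qquad(t\ge1).
\]
In the first case this is the Cauchy--Schwarz inequality. In the second it holds because
$X_t=\xi_t\,h_{\theta_0}(\bX_t)^{1/2}$ and the square root is Lipschitz on $[\underline h,\infty)$.
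Hence $\sum_t\|\rho(\bX_t,\bX_t^*)\|_2<\infty$. It remains to note that, for $t\ge1$,
$\Delta(Z_t,Z_t^*)\le(2+\xi_t^2)\rho(\bX_t,\bX_t^*)$, a product of independent factors.

(ii) Fix $\beta\in(1/2,\gamma-1)$. Let $\Gamma$ denote a.s.\ finite random variables that do not depend
on $t$. We have $V(\wh\bX_t)\le V(\bX_t)$ and
\[
\rho(\bX_t,\wh\bX_t)=\sum_{j\ge0}\frac{|X_{-j}|+X_{-j}^2}{(t+j)^{\gamma}}
\le t^{-\beta}\sum_{j\ge0}\frac{|X_{-j}|+X_{-j}^2}{(1+j)^{\gamma-\beta}}=\Gamma t^{-\beta}.
\]
At $\theta_0$, the functions $f$ and $M$ are $\rho$-Lipschitz and $M$ is bounded below. So
$|\wh\xi_t-\xi_t|\le\Gamma(1+|\xi_t|)t^{-\beta}$, and consequently
$|\wh\xi_t^{\,2}-\xi_t^2|\le\Gamma(1+\xi_t^2)t^{-\beta}$.
Each of the coefficients $\partial f/M$ and $\partial M/M=\partial h/(2h)$ in (\ref{score}) is bounded
by $C\sqrt V$, and is a quotient of $\rho$-Lipschitz functions whose denominator is bounded below.
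Its values at $x$ and $y$ therefore differ by at most $C\sqrt{V(x)}\,\rho(x,y)$. Together, these
bounds give
\[
\Delta(Z_t,\wh Z_t)+\|s(Z_t)-s(\wh Z_t)\|\le\Gamma\,w(Z_t)\,t^{-\beta}.
\]
Both claims follow, since $\E\sum_{t\in I}w(Z_t)t^{-\beta}\le C\sum_{t=1}^mt^{-\beta}=o(\sqrt m)$.
\end{pf}

Given $\varepsilon>0$, call a segment $T\subset I$ \emph{long} if $|T|\ge\varepsilon\sqrt m$, and
\emph{short} otherwise.

\begin{lem}\label{lln}
If $g(\theta,z)$ is real and continuous with $|g|\le Cw$, then for every $\varepsilon>0$,
\[
\max_{T\ \mathrm{long}}\Big\|\frac1{|T|}\sum_{t\in T}g(\theta,\wh Z_t)-\E g(\theta,Z_0)\Big\|_\Theta=o_P(1).
\]
\end{lem}

\begin{pf}
Suppose first that $g$ is Lipschitz for the distance $\|\theta-\wt\theta\|+\Delta(z,\wt z)$. By taking
a finite net of $\Theta$, it suffices to treat one value of $\theta$. The sequence
$Y_t=g(\theta,Z_t)-\E g(\theta,Z_0)$ satisfies (\ref{hannan}) by Lemma \ref{forget}(i), because
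$\E(Y_t|\mathcal F_{-1})=\E(Y_t^*|\mathcal F_0)$. Let $\ell=\lceil\varepsilon\sqrt m\,\rceil$.
A long segment $T$ splits into at most $|T|/\ell$ segments of length at most $2\ell$. By (\ref{osc}),
the average of $Y_t$ over $T$ is therefore $o_P(\sqrt m)/\ell=o_P(1)$, uniformly in $T$. By Lemma
\ref{forget}(ii), replacing $Z_t$ by $\wh Z_t$ adds another $o_P(\sqrt m)/\ell$.

In general we may assume that $|g|\le w$. For $K\ge1$, put
\[
g_K(\theta,z)=\inf_{\wt\theta,\,\wt z}\big\{g(\wt\theta,\wt z)+K\|\theta-\wt\theta\|+K\Delta(z,\wt z)\big\}.
\]
Since $\Delta(z,\wt z)\ge|w(z)-w(\wt z)|$, the expression in braces is at least
$-w(z)+(K-1)(\|\theta-\wt\theta\|+\Delta(z,\wt z))$. So $-w\le g_K\le g$, the function $g_K$ is
$K$-Lipschitz, and $g_K\uparrow g$ by the continuity of $g$. By dominated convergence and Dini's
theorem, $\E g_K(\theta,Z_0)\uparrow\E g(\theta,Z_0)$ uniformly on $\Theta$. Given $\eta>0$, the
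Lipschitz case with $K$ large now gives, uniformly in $\theta$ and in long $T$,
\[
\frac1{|T|}\sum_{t\in T}g(\theta,\wh Z_t)\ge\frac1{|T|}\sum_{t\in T}g_K(\theta,\wh Z_t)
\ge\E g(\theta,Z_0)-\eta-o_P(1).
\]
The same argument applied to $-g$ gives the upper bound.
\end{pf}

\subsection{Proof of Proposition \ref{lin}}

By (\ref{score}), $s(Z_t)=\partial q_t(\theta_0)$ is a square integrable martingale difference
sequence. It thus satisfies (\ref{hannan}), and (\ref{osc}) applies to $S(T)$. Fix $\varepsilon>0$ and
write $\wh\delta=\wh\theta(T)-\theta_0$. Uniformly over the short segments,
\begin{equation}\label{short}
\big\|\,|T|\,\wh\delta+F^{-1}S(T)\big\|\le\varepsilon\sqrt m\ \mathrm{diam}(\Theta)+o_P(\sqrt m).
\end{equation}

Now let $T$ be long. Every $o_P$ and $O_P$ below is uniform in such $T$ and in $\theta$. Put
$\bar s=|T|^{-1}\sum_{t\in T}s(\wh Z_t)$. Lemma \ref{quad}, and Lemma \ref{lln} applied to the entries
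of $s$ and $H$, give $\bar s=o_P(1)$ and
\[
\Lambda(\delta):=\frac1{|T|}\sum_{t\in T}\{\wh q_t(\theta)-\wh q_t(\theta_0)\}
=\delta'\bar s+\tfrac12\delta'F(\theta)\delta+o_P(1)\|\delta\|^2 .
\]
We compare the minimizer $\wh\delta$ of $\Lambda$ with two points.

The first point is $0$. With probability tending to one, for all long $T$,
\[
0\ge\Lambda(\wh\delta)\ge-\|\wh\delta\|\,\|\bar s\|+\tfrac c4\|\wh\delta\|^2,
\qquad\text{so that}\qquad\|\wh\delta\|\le C\|\bar s\|.
\]

The second point is $\wt\delta=-F^{-1}\bar s$. Since $\theta_0$ is interior, with probability tending
to one we have $\theta_0+\wt\delta\in\Theta$ for all long $T$. Both $\wh\delta$ and $\wt\delta$ have
norm at most $C\|\bar s\|=o_P(1)$, and $F(\cdot)$ is continuous. At these two points, therefore,
\[
\Lambda(\delta)=\tfrac12(\delta-\wt\delta)'F(\delta-\wt\delta)-\tfrac12\wt\delta'F\wt\delta
+o_P(1)\|\bar s\|^2 .
\]
So $\Lambda(\wh\delta)\le\Lambda(\wt\delta)$ forces $\|\wh\delta-\wt\delta\|\le o_P(1)\|\bar s\|$.

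Multiply by $|T|$. By Lemma \ref{forget}(ii) and (\ref{osc}),
$|T|\bar s=S(T)+o_P(\sqrt m)=O_P(\sqrt m)$. Hence $|T|\wh\delta+F^{-1}S(T)=o_P(\sqrt m)$ on the long
segments. As $\varepsilon$ is arbitrary in (\ref{short}), the proposition follows.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

{\it The weight matrix.} Let $I$ be one of the three segments that define $\wh\Sigma(u_n)$, and write
$\wh\theta=\wh\theta(I)$. Proposition \ref{lin} gives $\|\wh\theta-\theta_0\|^2=O_P(1/m)$, while
$\max_{t\in I}V(\wh\bX_t)\le(\sum_{t\in I}V(\bX_t)^2)^{1/2}=O_P(\sqrt m)$. With Lemma
\ref{forget}(ii), it follows that the event
\[
A=\big\{\wh\theta\in B;\ \ \|\wh\theta-\theta_0\|^2V(\wh\bX_t)\le1\text{ and }
w(\wh Z_t)\le Kw(Z_t)\text{ for all }t\in I\big\}
\]
satisfies $\lim_{K\to\infty}\liminf_nP(A)=1$. Let $g$ be $\partial^2q$ or $\partial q\,\partial q'$.
On $A$, (\ref{ab}) gives $|r_{\wh\theta}|\le C(1+|\wh\xi_t|)$ at the state $\wh Z_t$, so
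$\|g(\wh\theta,\wh Z_t)\|\le CK^2w(Z_t)^2$ by (\ref{score}).

Take $U$ uniform on $I$ and independent of the process. Then $Z_U$ has the law of $Z_0$, and
$\Delta(Z_U,\wh Z_U)=o_P(1)$ by Lemma \ref{forget}(ii). By the continuity of $g$, the variable
$\mathbf 1_A\|g(\wh\theta,\wh Z_U)-g(\theta_0,Z_U)\|$ tends to $0$ in probability. It is bounded by a
multiple of $w(Z_U)^2$, whose law is fixed and has a finite mean. So its expectation tends to $0$,
that is,
\[
\E\Big[\mathbf 1_A\,\frac1m\sum_{t\in I}\|g(\wh\theta,\wh Z_t)-g(\theta_0,Z_t)\|\Big]\longrightarrow0.
\]
By stationarity and the ergodic theorem, $\wh F(I)\to F$ and $\wh G(I)\to G$ in probability. Thus
$\wh\Sigma(u_n)\to FG^{-1}F$ in probability.

\medskip\noindent
{\it The maximum.} Put $J(T)=|T|(\wh\theta(T)-\theta_0)$ and $\lambda=(k_2-k_1)/n$. The coefficients
of the three estimators in $C_{n,k_1,k_2}$ add up to zero, so
\[
\sqrt n\,C_{n,k_1,k_2}=J(T_{k_1+1,k_2})-\lambda\big\{J(T_{1,k_1})+J(T_{k_1+1,k_2})+J(T_{k_2+1,n})\big\}.
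\]
Apply Proposition \ref{lin} with $I=T_{1,n}$. Since $S$ is additive, uniformly in
$(k_1,k_2)\in\mathcal T_n$,
\[
G^{-1/2}F\,C_{n,k_1,k_2}=B_n(k_1/n)-B_n(k_2/n)+o_P(1),
\]
where
\[
B_n(\tau)=\frac{G^{-1/2}}{\sqrt n}\Big\{\sum_{t=1}^{[n\tau]}s(Z_t)-\frac{[n\tau]}n\sum_{t=1}^ns(Z_t)\Big\}.
\]
By the invariance principle, $B_n$ converges weakly to $W_d$. Consequently
\[
\wh Q_n=\max_{(k_1,k_2)\in\mathcal T_n}\|B_n(k_1/n)-B_n(k_2/n)\|^2+o_P(1).
\]
Every point of the triangle $\{0\le\tau_1<\tau_2\le1\}$ lies within $O(v_n/n)=o(1)$ of
$n^{-1}\mathcal T_n$, and $W_d$ has continuous paths. So this maximum differs by $o_P(1)$ from the
supremum over the whole triangle. The continuous mapping theorem completes the proof.
\hfill$\blacksquare$

\end{document}
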